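\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\Sg}{\mathcal S_g}
\newcommand{\Lag}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\bv}{\mathbf v}
\newcommand{\bs}{\mathbf s}
\newcommand{\bd}{\mathbf d}
\newcommand{\bq}{\mathbf q}
\newcommand{\bc}{\mathbf c}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bl}{\boldsymbol\lambda}
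\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bchi}{\boldsymbol\chi}
\newcommand{\tV}{\widetilde V}

\title{Safe Multiplier Feedback for Nonconvex Programs under MFCQ:\\
A Semiglobal Design and an Obstruction for Lipschitz Regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many optimization flows regard Lagrangian gradient dynamics as a plant and the multipliers as its input. This paper asks whether an explicit multiplier update, with no embedded quadratic program, can respect the inequality constraints at all times and still solve a nonconvex program whose active gradients may be dependent. We show that it can if the multipliers descend the logarithm of a Karush--Kuhn--Tucker (KKT) residual. The resulting flow is time invariant, has bounded multiplier rates, and on its operating region is singular only at KKT triples. Suppose that the data are $C^2$, that the Mangasarian--Fromovitz constraint qualification (MFCQ) holds on a compact tube around the feasible set, that the initial point lies strictly inside this tube, and that the gains exceed explicit thresholds. Then the flow is exactly safe and approaches the KKT set. Its primal state has a single limit for analytic data, and converges exponentially if a limit point is a minimizer with quadratic growth. A sampled version with a small step retains safety and convergence to the KKT set. We also show that the singularity is needed. On a three-variable quadratic example satisfying MFCQ and quadratic growth, no forward-complete locally Lipschitz multiplier regulator of any order achieves our exponential estimate, and no time-invariant $C^2$ regulator stabilizes the minimizer.
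\end{abstract}

\section{Introduction}

An optimization algorithm that drives a physical system is judged by its trajectory as well as its limit. Inequalities that describe safety limits must hold at every instant, whereas equalities often need to hold only in steady state. A common design method is to view the gradient dynamics of the Lagrangian as a plant and to generate the multipliers by feedback \cite{AC24,Cerone,SPPID}.

Ren, Liu, Wang, Su and Shi \cite{Ren} develop two flows of this kind. Their ICBF-OR flow regulates the equalities by proportional--integral (PI) feedback and enforces the inequalities by a control barrier function (CBF) quadratic program (QP). It is exactly safe. Its convergence from a whole safe component requires, among other conditions, independent binding gradients and nonnegative curvature of the augmented Lagrangian along the flow. Their A-ICBF-OR flow replaces the QP by a multiplier update with time constant $\tau$. Its guarantees are local and allow a violation of order $\tau$. A fixed tightening of the constraints removes the violation but moves the solution.

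Related designs make similar compromises. The safe gradient flow \cite{AC24} and its quadratically constrained variant \cite{WF} handle nonconvex programs but solve a subproblem at every state. The recursive safe monotone flow \cite{AC25} avoids the subproblem and is safe up to a tolerance. For PI updates, local convergence is known under the linear independence constraint qualification (LICQ), strict complementarity and second-order sufficiency \cite{RL}, and the recent study \cite{LH} leaves the global nonconvex case open. Augmented Lagrangian methods for nonconvex constraints \cite{LDWW,ZL} do not aim at feasible iterates. Exact-penalty and sliding-mode flows \cite{FNQ,Hoteit} rely on motion along discontinuity surfaces, and barrier methods \cite{FM} on a vanishing barrier parameter.

Two questions remain. Can an explicit, time-invariant, rate-limited multiplier update be exactly safe and exactly convergent without curvature or independence assumptions? If so, can it be as regular as a PI controller? We answer the first positively, in a semiglobal sense, and the second negatively as far as stability of the minimizer is concerned. The design starts from an observation about \cite{Ren}: the A-ICBF-OR update is a projected gradient flow, in the multipliers, of the Lyapunov function used there for ICBF-OR. We descend the logarithm of such a function instead.

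The paper makes three contributions.
\begin{itemize}
\item We introduce the logarithmic output-regulation (Log-OR) flow. Under MFCQ on a compact tube, or a weaker pair of conditions, and for large enough gains, it is exactly safe and approaches the KKT set from every point of the tube with a prescribed margin. No convexity, curvature condition, LICQ or strict complementarity is assumed. A sampled version with a small step has the same two properties.
\item Under the same conditions, the primal state converges exponentially near every minimizer with quadratic growth. This includes minimizers at which no single multiplier satisfies even the second-order necessary condition.
\item We exhibit such a minimizer at which every forward-complete locally Lipschitz regulator has unbounded overshoot and every time-invariant $C^2$ regulator is unstable, whatever its order. A given time-invariant $C^1$ regulator also fails on an open set of programs, including programs that satisfy LICQ: almost no solution comes to rest near the minimizer with its regulator state in a prescribed compact set.
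\end{itemize}

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:flow} defines the flow. Section~\ref{sec:analysis} states its safety and convergence properties, and Section~\ref{sec:sampled} treats sampling. Section~\ref{sec:limits} gives the obstruction, Section~\ref{sec:example} compares the flows on an example, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

\medskip
\noindent\textit{Notation:} $\|\cdot\|$ is the Euclidean or the induced norm, $\mathbf 1$ is the vector of ones, and $[\cdot]_+$ and vector inequalities act componentwise. $\Pi_M$ is the projection onto the ball of radius $M\ge0$ centered at the origin. The letter $C$ denotes positive constants that may depend on the data and the gains.

\section{Problem Formulation and Preliminaries}
\label{sec:problem}

This section states the assumptions and the control problem.

\subsection{Constrained Optimization Problem}

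Let $f:\R^n\to\R$, $\bh:\R^n\to\R^p$ and $\bg:\R^n\to\R^m$ be $C^2$, with $p\ge0$ and $m\ge1$. We study
\begin{equation}\label{eq:problem}
\min_{\x} f(\x)\quad\text{s.t.}\quad \bh(\x)=\mathbf0,\quad \bg(\x)\le\mathbf0 .
\end{equation}
Write $\bH,\bG$ for the Jacobians of $\bh,\bg$, $\Sg=\{\bg\le\mathbf0\}$ for the safe set, $\cF$ for the feasible set, and $\cA(\x)=\{j:g_j(\x)=0\}$. Stack the constraints as $\bc=(\bh,\bg)$, with Jacobian $\bJ$, and the multipliers as $\w=(\z,\bl)$. The Lagrangian is $\Lag=f+\w^\top\bc$. A KKT triple satisfies $\x\in\cF$, $\nabla_\x\Lag=\mathbf0$, $\bl\ge\mathbf0$ and $\bl^\top\bg=0$.

Fix a connected component $\Sg^\star$ of $\Sg$ and a number $r>0$, and define the tube
\[
\Omega:=\{\x\in\Sg^\star:\|\bh(\x)\|\le r\}.
\]

\begin{assumption}[Compact tube and inequality MFCQ]\label{as:1}
The set $\Omega$ is nonempty and compact. For each $\x\in\Omega$ there is $\bd$ with $\bG_{\cA(\x)}(\x)\bd<\mathbf0$.
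\end{assumption}

\begin{assumption}[Equality restoration]\label{as:2}
There is $\sigma_h>0$ such that each $\x\in\Omega$ with $\bh(\x)\ne\mathbf0$ admits $\bd$ with $\|\bd\|\le1$, $\bG_{\cA(\x)}(\x)\bd\le\mathbf0$ and $\bh(\x)^\top\bH(\x)\bd\le-\sigma_h\|\bh(\x)\|$.
\end{assumption}

We say that MFCQ holds on $\Omega$ if, at each $\x\in\Omega$, the matrix $\bH(\x)$ has full row rank and some $\bd\in\ker\bH(\x)$ satisfies $\bG_{\cA(\x)}(\x)\bd<\mathbf0$. The following facts are standard, and we prove them for completeness.

\begin{lemma}[Regularity constants]\label{lem:reg}
\emph{(a)} Under Assumption~\ref{as:1}, there is $\sigma_g>0$ with
$\sigma_g\mathbf1^\top\bl\le\|\bG(\x)^\top\bl\|-\bl^\top\bg(\x)$ for all $\x\in\Omega$ and $\bl\ge\mathbf0$.
\emph{(b)} Under Assumptions~\ref{as:1} and~\ref{as:2}, $\dist(\x,\cF\cap\Omega)\le\|\bh(\x)\|/\sigma_h$ on $\Omega$.
\emph{(c)} If $\Omega$ is nonempty and compact and MFCQ holds on it, then both assumptions hold.
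\end{lemma}

\begin{remark}
The hypotheses of \cite[Theorem~2]{Ren} include MFCQ on $\Sg^\star$, and its proof shows that every tube is compact. They therefore imply our assumptions for every $r$, without use of the curvature condition or of independence of the binding gradients.
\end{remark}

\subsection{Multipliers as Control Inputs}

The plant is
\begin{equation}\label{eq:plant}
\dot\x=\bv(\x,\w):=-\nabla f(\x)-\bJ(\x)^\top\w .
\end{equation}
A regulator acts only through $\w$. In particular, it cannot pause the plant while it computes a multiplier.

\medskip
\noindent\textbf{Objective:} Find an explicit time-invariant law for $\dot\w$, with $\dot\w$ bounded, under which $\x(t)$ stays in $\Sg$ and approaches the KKT points of \eqref{eq:problem}.

\section{Logarithmic Output-Regulation Flow}
\label{sec:flow}

We now define the flow and select its gains.

For $\gamma,M>0$, put
\[
U:=M\|\bh\|-\w^\top\bc,\qquad V:=\tfrac12\|\bv\|^2+\gamma U .
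\]
Both are nonnegative when $\x\in\Sg$, $\|\z\|\le M$ and $\bl\ge\mathbf0$. Apart from its equality term, $V$ is the Lyapunov function in the proof of \cite[Theorem~2]{Ren}. With the linear barrier gain $\gamma$, the A-ICBF-OR update is
\begin{equation}\label{eq:aicbf}
\tau\dot\bl=[\bG\bv+\gamma\bg]^+_{\bl}=[-\nabla_{\bl}V]^+_{\bl},
\end{equation}
where $[\cdot]^+_{\bl}$ replaces a negative $j$th entry by zero when $\lambda_j=0$.

Given a gain $b>0$, set $\theta:=b^{-1/2}$, $\ell:=\mathbf1^\top\bl$, and $\bs:=(\bs_h,\bs_g)$ with
\[
\bs_h:=\bH\bv+\gamma\bh,\qquad \bs_g:=\bG\bv+\gamma\bg+\theta V\mathbf1 .
\]
Then $\bs/V=-\nabla_\w(\log V-\theta\ell)$. The Log-OR flow, with state $\bxi=(\x,\z,\bl)$, is
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot\x&=\bv,\\
\dot\z&=b\,\bigl[\Pi_M(\z+b\,\bs_h/V)-\z\bigr],\\
\dot\lambda_j&=b\min\bigl\{1,\max\{-\lambda_j,\ b\,s_{g,j}/V\}\bigr\},\qquad j=1,\dots,m.
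\end{aligned}
\end{equation}
Its right-hand side is locally Lipschitz on $\{V>0\}$, so solutions there are classical and unique. By definition, a solution that reaches $V=0$ rests there.

When no saturation is active, the last line is \eqref{eq:aicbf} with the time constant $\tau=V/b^2$ and the constraints tightened by $\theta V/\gamma$. Both quantities vanish at a solution. The regulator reads only $\bc$, $\dot\bc$ and the speed $\|\dot\x\|$, so it needs no separate access to $\nabla f$ or $\bJ$.

\begin{remark}
Several ingredients have precedents. Feasible-direction methods tilt the constraints by a vanishing amount \cite{PT,WF}. Stabilized SQP scales its dual regularization with a KKT residual \cite{Wright}. Adding an energy to a constraint, as in \eqref{eq:certs} below, is the idea behind energy-based CBFs \cite{SKA}.
\end{remark}

Fix any $\gamma>0$ and a margin $0<\varepsilon\le\min\{1,r\}$. The flow will be started with zero multipliers in
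\[
\mathcal X_\varepsilon:=\{\x\in\Omega:\ \bg(\x)\le-\varepsilon\mathbf1,\ \|\bh(\x)\|\le r-\varepsilon\}.
\]
Let $\Omega_1$ be the closed unit neighborhood of the convex hull of $\Omega$. Let $C_f$ and $C_H$ bound $\|\nabla f\|$ and $\|\bH\|$ on $\Omega_1$, and let $f_{\min},f_{\max}$ be the extreme values of $f$ on $\Omega$. First choose
\begin{equation}\label{eq:M}
M\ge\max\bigl\{(C_f+2)/\sigma_h,\ (f_{\max}-f_{\min}+2)/\varepsilon\bigr\},
\end{equation}
and define
\begin{gather*}
V_0:=\tfrac12C_f^2+\gamma Mr,\qquad
\Lambda:=1+\bigl(\sqrt{8V_0}+C_f+MC_H+4V_0/\gamma\bigr)/\sigma_g,\\
\mathcal W:=\{\w:\|\z\|\le M,\ \bl\ge\mathbf0,\ \ell\le\Lambda\},\qquad \cK:=\Omega\times\mathcal W .
\end{gather*}
Let $L$ bound $\|\nabla^2_{\x\x}\Lag\|$ on $\Omega_1\times\mathcal W$. Then choose
\begin{equation}\label{eq:b}
b\ge\max\{64K^2,\ 2V_0/\varepsilon\},\qquad K:=2L+2M^2+\Lambda^2+\gamma+1 .
\end{equation}
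The thresholds depend on $n,m,p$ only through the listed constants, and they involve no LICQ constant. We have not tried to optimize them.

\section{Safety and Convergence Analysis}
\label{sec:analysis}

We first construct a forward invariant set, and then study convergence near a minimizer and in the whole tube.

\subsection{Dissipation and Forward Invariance}

With $\eta:=2/b$, define
\begin{equation}\label{eq:certs}
\tV:=e^{-\theta\ell}V,\qquad P:=f+M\|\bh\|,\qquad B_j:=g_j+\eta\tV,\qquad W:=P+\eta\tV .
\end{equation}
A singular perturbation argument would compare $\w$ with the multiplier of a QP. Without LICQ, that multiplier can jump, and a rate-limited regulator cannot track it. We use instead the nonnegative quantity
\[
\Gamma:=\bigl(M\|\bs_h\|-\z^\top\bs_h\bigr)+\bl^\top[-\bs_g]_++\max_j[s_{g,j}]_+ .
\]
The next lemma shows that $\Gamma$ bounds both the loss of safety and the loss of descent, and that $\tV$ dissipates it.

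\begin{lemma}[Dissipation]\label{lem:diss}
Suppose Assumptions~\ref{as:1}--\ref{as:2} and \eqref{eq:M}--\eqref{eq:b} hold. On $\cK$ we have $\frac34V\le\tV\le V$ and $\Gamma\ge\frac34V-V_0$. Almost everywhere along a solution in $\cK\cap\{V>0\}$,
\begin{equation}\label{eq:diss}
\dot g_j\le-\gamma g_j-\theta V+\Gamma,\qquad
\dot P\le-\tfrac34V+\Gamma,\qquad
\tfrac{d}{dt}\tV\le(K-1)V-\tfrac b2\Gamma ,
\end{equation}
and consequently
\begin{equation}\label{eq:diss2}
\dot B_j\le-\gamma B_j-\tfrac\theta2V,\qquad \dot W\le-\tfrac23V .
\end{equation}
\end{lemma}

Consider the compact set
\[
\cD:=\{\bxi\in\cK:\ B_j\le0\text{ for all }j,\quad W\le f_{\min}+Mr-1,\quad \tV\le3V_0\}.
\]

\begin{proposition}[Exact safety with bounded rates]\label{prop:inv}
Suppose Assumptions~\ref{as:1}--\ref{as:2} and \eqref{eq:M}--\eqref{eq:b} hold. Then $\mathcal X_\varepsilon\times\{\mathbf0\}\subseteq\cD$. The solution of \eqref{eq:flow} from any point of $\cD$ exists for all $t\ge0$, stays in $\cD$, and satisfies
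\[
g_j(\x(t))\le-V(\bxi(t))/b\le0,\qquad j=1,\dots,m .
\]
Moreover, $\|\dot\z\|\le2bM$ and $|\dot\lambda_j|\le b\Lambda$ almost everywhere.
\end{proposition}

\subsection{Local Convergence}

The function $V$ controls the usual KKT residual
$R:=\|\nabla_\x\Lag\|^2+\|\bh\|-\bl^\top\bg$.

\begin{lemma}[Rest points are KKT triples]\label{lem:kkt}
Under Assumptions~\ref{as:1}--\ref{as:2} and \eqref{eq:M}, there is $C$ with $R\le CV$ on $\cK$. A point of $\cK$ satisfies $V=0$ if and only if it is a KKT triple.
\end{lemma}

A point $\x^\star\in\cF$ has \emph{quadratic growth} if, for some $\kappa>0$, we have $f(\x)\ge f(\x^\star)+\kappa\|\x-\x^\star\|^2$ for all $\x\in\cF$ near $\x^\star$.

\begin{theorem}[Local exponential convergence]\label{thm:local}
Suppose Assumptions~\ref{as:1}--\ref{as:2} and \eqref{eq:M}--\eqref{eq:b} hold, and let $\x^\star\in\cF\cap\Omega$ have quadratic growth. There are $C,\beta,\rho>0$ such that every solution of \eqref{eq:flow} with $\bxi(0)\in\cD$ and $\|\x(0)-\x^\star\|+V(\bxi(0))\le\rho$ satisfies
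\begin{equation}\label{eq:exp}
\|\x(t)-\x^\star\|^2+V(\bxi(t))\le Ce^{-\beta t}\,V(\bxi(0)),\qquad t\ge0 .
\end{equation}
\end{theorem}

Anitescu \cite{Anitescu} obtained linear convergence under MFCQ and quadratic growth for a method that solves a QP at each step. Theorem~\ref{thm:local} is a counterpart for rate-limited multiplier feedback.

\subsection{Convergence in the Tube}

\begin{theorem}[Semiglobal safe convergence]\label{thm:global}
Suppose Assumptions~\ref{as:1}--\ref{as:2} and \eqref{eq:M}--\eqref{eq:b} hold. Let $\bxi(0)\in\cD$, for instance $\x(0)\in\mathcal X_\varepsilon$ and $\w(0)=\mathbf0$. Then the solution of \eqref{eq:flow} satisfies $\x(t)\in\Sg$ for all $t\ge0$, and:
\begin{enumerate}
\item[(i)] $\int_0^\infty V\,dt\le2Mr$ and $R(\bxi(t))\to0$. Hence $\min_{t\le T}R(\bxi(t))=O(1/T)$, and the distance from $\x(t)$ to the KKT points in $\Omega$ tends to zero.
\item[(ii)] If $f,\bg,\bh$ are real analytic, then $\x(t)$ has finite length and converges to a KKT point.
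\item[(iii)] If some limit point $\x^\star$ of $\x(t)$ has quadratic growth, then $\x(t)\to\x^\star$ exponentially.
\end{enumerate}
\end{theorem}

The result is semiglobal because the gains depend on $r$ and $\varepsilon$. The multipliers remain bounded, but we do not claim that they converge.

\section{The Sampled Implementation of the Log-OR Flow}
\label{sec:sampled}

An Euler step of length $\delta V$ removes the division in \eqref{eq:flow}:
\begin{equation}\label{eq:euler}
\begin{aligned}
\x^+&=\x+\delta V\bv,\\
\z^+&=\z+\delta b\,\bigl[\Pi_{MV}(V\z+b\,\bs_h)-V\z\bigr],\\
\lambda_j^+&=\lambda_j+\delta b\min\bigl\{V,\max\{-V\lambda_j,\ b\,s_{g,j}\}\bigr\}.
\end{aligned}
\end{equation}
An iteration uses the constraint values, one Lagrangian gradient and one Jacobian--vector product. It has no line search and no inner loop.

\begin{theorem}[Safety and convergence under sampling]\label{thm:euler}
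Suppose Assumptions~\ref{as:1}--\ref{as:2} and \eqref{eq:M}--\eqref{eq:b} hold. There is $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $\bxi_0\in\cD$, the iterates of \eqref{eq:euler} and the segments joining them lie in $\cD$, and
$\sum_kV(\bxi_k)^2\le2Mr/\delta$.
In particular, the polygonal path is safe, every limit point is a KKT triple, and $\min_{k<N}R(\bxi_k)=O(N^{-1/2})$.
\end{theorem}

The sampling period shrinks with $V$, so \eqref{eq:exp} does not give a linear rate per iteration. We make no claim of optimal iteration complexity.

\section{Discussion: The Limits of Lipschitz Multiplier Feedback}
\label{sec:limits}

We next show that the singularity of \eqref{eq:flow} cannot be removed without losing Theorem~\ref{thm:local}. Write $\x=(y,u)\in\mathbb C\times\R=\R^3$ and $\omega_j=e^{2\pi\mathrm ij/3}$. For $0<a\le\frac14$, consider
\begin{equation}\label{eq:ex}
\min\ u-\tfrac a2|y|^2\quad\text{s.t.}\quad
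g_j=\tfrac12\re(\bar\omega_jy^2)-u\le0\ \ (j=1,2,3),\qquad g_4=u-1\le0 .
\end{equation}
This is a symmetric version of examples of Arutyunov \cite{Arutyunov}, Anitescu \cite{Anitescu} and Baccari \cite{Baccari}, in which no single multiplier satisfies the second-order necessary condition. Anitescu also pointed out the resulting difficulty for augmented Lagrangian methods.

\begin{lemma}[Properties of the example]\label{lem:ex}
The safe set of \eqref{eq:ex} is compact and connected, and MFCQ holds on it. The origin is the only KKT point, and $f(\x)\ge\|\x\|^2/10$ on $\Sg$.
\end{lemma}

For \eqref{eq:ex}, the plant \eqref{eq:plant} reads
\begin{equation}\label{eq:y}
\dot y=ay-\zeta\bar y,\qquad \dot u=\lambda_1+\lambda_2+\lambda_3-\lambda_4-1,\qquad \zeta:=\sum_{j=1}^3\lambda_j\omega_j .
\end{equation}
The real-linear map $y\mapsto ay-\zeta\bar y$ has eigenvalues $a\pm|\zeta|$, so its trace is $2a$ for every input. Any fixed input signal therefore expands area in the $y$-plane. A stabilizing regulator must respond to the direction of $y$, however small $y$ is. A similar gap between open-loop and state-dependent stabilization is known for switched linear systems \cite{SU}.

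Consider a regulator of any finite order,
\begin{equation}\label{eq:reg}
\bl=\phi(t,\x,\bchi),\qquad\dot\bchi=\psi(t,\x,\bchi).
\end{equation}
It may be tailored to \eqref{eq:ex}, need not be safe, and may use multipliers of either sign.

\begin{theorem}[Obstruction]\label{thm:nogo}
For program \eqref{eq:ex} and the closed loop \eqref{eq:plant}, \eqref{eq:reg}, the following hold.
\begin{enumerate}
\item[(i)] Let $\phi,\psi$ be locally Lipschitz, and let the solution from $(\mathbf0,\bchi_0)$ exist for all $t\ge0$. For every $A>0$ there are arbitrarily small $y_0\ne0$ such that the solution from $\bchi(0)=\bchi_0$ and the strictly safe point $\x(0)=(y_0,|y_0|^2)$ satisfies $|y(t)|\ge A|y_0|$ at some time.
\item[(ii)] Let $\phi,\psi$ be time invariant and $C^2$. For every nonempty compact invariant set $\mathcal Z\subseteq\{\x=\mathbf0\}$, some solution with $y\ne0$ tends to $\mathcal Z$ as $t\to-\infty$. In particular, $\mathcal Z$ is not Lyapunov stable.
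\item[(iii)] Let $(\phi,\psi)=\Theta(\x,\bchi,\nabla f(\x),\bg(\x),\bG(\x))$ for a fixed $C^1$ map $\Theta$, and let $\mathcal C$ be a compact set of regulator states. There is $\rho>0$ with the following property. For every $C^2$ program within $\rho$ of \eqref{eq:ex} in the $C^2$ norm on the unit ball, the initial states whose solutions converge to a point of $\{\|\x\|\le\rho\}\times\mathcal C$ form a Lebesgue null set.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) covers time-varying and adaptive gains. Its proof uses only continuous dependence of the multiplier signal on $\x(0)$, so it also applies to well-posed projected dynamics such as \eqref{eq:aicbf}. Part (ii) covers regulators with periodic or chaotic internal motion. Part (iii) shows that the failure is not confined to degenerate programs. Indeed, relax the constraints of \eqref{eq:ex} by small positive constants. The global minimizers stay near the origin, and by Sard's theorem LICQ holds on the feasible set for almost every choice of the constants. The theorem does not concern schemes that slow the plant down, as \eqref{eq:euler} does.
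\end{remark}

\section{An Illustrative Example}
\label{sec:example}

We compare the flows on \eqref{eq:ex} by exact calculation. No simulations are reported.

\subsection{Case I: Fixed time constants}

Suppose $a^2+\gamma a/2<\frac14$, as holds for $a=\frac14$ and $\gamma=1$. For any $\tau>0$, put $\nu=\sqrt{\gamma a/2}$ and
\[
y=\sqrt{4\tau a/3}\;e^{\mathrm i\nu t},\qquad u=0,\qquad \zeta=(a-\mathrm i\nu)e^{2\mathrm i\nu t}.
\]
Let $\lambda_4=0$ and $\lambda_j=\frac13+\frac23\re(\bar\omega_j\zeta)$ for $j\le3$. These three multipliers are positive because $|\zeta|<\frac12$. They sum to one and satisfy $\sum_{j\le3}\lambda_j\omega_j=\zeta$, so \eqref{eq:y} holds. The update \eqref{eq:aicbf} reduces to $\frac43\tau\dot\zeta=\frac{d}{dt}y^2+\gamma y^2$, which also holds.

Thus A-ICBF-OR has a periodic orbit for every $\tau$, with $\max_jg_j\ge\tau a/3$ at all times. Now rewrite the first three constraints as equalities with nonnegative slacks. With zero slacks, the same orbit solves ICBF-OR with gains $k_p=1/\tau$ and $k_i=\gamma/\tau$. For any fixed scalar gains, a small enough $a$ therefore produces a nonconvergent solution of each flow.

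\subsection{Case II: The Log-OR flow}

Here $p=0$, $\Omega=\Sg$, and Assumption~\ref{as:2} is vacuous. By Theorem~\ref{thm:global}, every solution starting in $\cD$ is safe and its primal state converges exponentially to the origin.

Now start from the points of Theorem~\ref{thm:nogo}(i), with $\bl(0)=(\frac13,\frac13,\frac13,0)$. Then $V=(\gamma+a^2/2)|y_0|^2\le K|y_0|^2$, and $g_j\le-|y_0|^2/2$ for $j\le3$. Since $\eta K\le1/32$, this state lies in $\cD$ for small $y_0$. Estimate \eqref{eq:exp} gives
\[
\|\x(t)\|\le Ce^{-\beta t/2}|y_0| ,
\]
a bound that no regulator in Theorem~\ref{thm:nogo}(i) can satisfy.

\section{Conclusion}
\label{sec:conclusion}

Under MFCQ on a compact tube, with an initial margin and large enough gains, explicit rate-limited multiplier feedback is exactly safe and converges to the KKT set of a nonconvex program. Its cost is a gain that grows as the KKT residual vanishes. Theorem~\ref{thm:nogo} shows that exponential stabilization of all minimizers with quadratic growth requires some such loss of regularity. It remains open whether the multipliers of the Log-OR flow converge, and whether the global quantity $V$ can be replaced by local ones in a network.

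\appendix

\section{Proof of Lemma~\ref{lem:reg}}

(a) The right-hand side is continuous and nonnegative on the compact set where $\x\in\Omega$, $\bl\ge\mathbf0$ and $\mathbf1^\top\bl=1$. At a zero, $\bl$ would be supported on $\cA(\x)$ with $\bG^\top\bl=\mathbf0$, which Assumption~\ref{as:1} excludes. Take $\sigma_g$ to be the minimum and use homogeneity in $\bl$.

(b) Fix $0<\sigma<\sigma_h$, and let $\bar\x$ minimize $\|\bh(\cdot)\|+\sigma\|\cdot-\x\|$ over $\Omega$. Suppose $\bh(\bar\x)\ne\mathbf0$. Add to the direction of Assumption~\ref{as:2} at $\bar\x$ a small positive multiple of the direction of Assumption~\ref{as:1}. A short move along the sum stays in $\Sg^\star$ and reduces $\|\bh\|$ by more than $\sigma$ times its length, contradicting minimality. Hence $\bar\x\in\cF$ and $\sigma\|\bar\x-\x\|\le\|\bh(\x)\|$. Let $\sigma\uparrow\sigma_h$.

(c) Assumption~\ref{as:1} is immediate. Given $\x\in\Omega$ and a unit vector $\mathbf e\in\R^p$, solve $\bH\bd=-\mathbf e$, add a large multiple of the MFCQ direction, and normalize. This gives a unit vector $\bd$ with $\mathbf e^\top\bH\bd<0$ and $\bG_{\cA(\x)}\bd<\mathbf0$. Nearby active sets are contained in $\cA(\x)$, so both inequalities persist with a margin near $(\x,\mathbf e)$. A finite cover gives a uniform $\sigma_h$. Apply this with $\mathbf e=\bh/\|\bh\|$.

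\section{Proof of Lemma~\ref{lem:diss}}

Condition \eqref{eq:b} gives, on $\cK$,
\begin{equation}\label{eq:small}
\theta\ell\le\tfrac14,\qquad b\ge3\gamma,\qquad \eta K\le\tfrac\theta4\le\tfrac1{32}.
\end{equation}
In particular $\frac34\le e^{-\theta\ell}\le1$, which compares $\tV$ with $V$.

\medskip
\noindent\emph{Step 1: Bounds involving $\Gamma$.}
The definition of $\Gamma$ gives $s_{g,j}\le\Gamma$ and $M\|\bs_h\|-\w^\top\bs\le\Gamma$. The former is the first inequality in \eqref{eq:diss}. The definition of $\bs$ gives
\begin{equation}\label{eq:ws}
-\w^\top\bs=-\w^\top\bJ\bv-\gamma\w^\top\bc-\theta\ell V .
\end{equation}
Since $-\bJ^\top\w=\bv+\nabla f$, we have $-\w^\top\bJ\bv\ge\frac12\|\bv\|^2-\frac12C_f^2$. Hence $\Gamma\ge-\w^\top\bs\ge V-V_0-\theta\ell V\ge\frac34V-V_0$. Identity \eqref{eq:ws} also yields
\begin{equation}\label{eq:E}
E:=M(\|\bs_h\|-\gamma\|\bh\|)-\w^\top\bJ\bv
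=M\|\bs_h\|-\w^\top\bs-\gamma U+\theta\ell V\le\Gamma-\gamma U+\tfrac14V .
\end{equation}

\noindent\emph{Step 2: Effect of the multiplier update.}
By \eqref{eq:flow}, $\dot\w/b$ is the projection of $b\bs/V$ onto
\[
\mathcal Q=\{\bq_z:\|\z+\bq_z\|\le M\}\times\prod_j[-\lambda_j,1].
\]
It therefore maximizes $\bq^\top\bs-\frac V{2b}\|\bq\|^2$ over $\mathcal Q$. We compare it with the following $\bq\in\mathcal Q$. Its equality part is $M\bs_h/\|\bs_h\|-\z$, or zero if $\bs_h=\mathbf0$. Its $j$th inequality entry is $-\lambda_j$ when $s_{g,j}<0$. If $\max_js_{g,j}>0$, one maximizing index receives the entry $1$. All other entries are zero. Then $\bq^\top\bs=\Gamma$ and $\|\bq\|^2\le4M^2+\Lambda^2+1\le4M^2+2\Lambda^2$. Thus
\begin{equation}\label{eq:gain}
\dot\w^\top\bs\ge b\Gamma-(2M^2+\Lambda^2)V .
\end{equation}

\noindent\emph{Step 3: Derivatives.}
From $\dot\bh=\bs_h-\gamma\bh$ we get $\frac d{dt}\|\bh\|\le\|\bs_h\|-\gamma\|\bh\|$ almost everywhere. Also $\dot\bv=-\nabla^2_{\x\x}\Lag\,\bv-\bJ^\top\dot\w$ and $\dot f=-\|\bv\|^2-\w^\top\bJ\bv$. Therefore
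\begin{equation}\label{eq:basic}
\dot P\le-\|\bv\|^2+E,\qquad
\dot U\le E-\dot\w^\top\bc,\qquad
\tfrac d{dt}\tfrac12\|\bv\|^2\le L\|\bv\|^2-\dot\w^\top\bJ\bv .
\end{equation}
The first of these and \eqref{eq:E} give the bound on $\dot P$. The other two give
\[
\dot V\le2LV-\dot\w^\top\bs+\theta V\dot\ell+\gamma E .
\]
The factor $e^{-\theta\ell}$ in $\tV$ cancels the term $\theta V\dot\ell$. By \eqref{eq:E} and \eqref{eq:gain},
\[
\tfrac d{dt}\tV\le e^{-\theta\ell}\bigl[(K-1)V-(b-\gamma)\Gamma\bigr]\le(K-1)V-\tfrac b2\Gamma .
\]
This proves \eqref{eq:diss}. Since $\eta b/2=1$, the terms in $\Gamma$ cancel in $\dot B_j$ and $\dot W$, leaving
\[
\dot B_j+\gamma B_j\le(\eta K+\eta\gamma-\theta)V,\qquad \dot W\le(\eta K-\tfrac34)V .
\]
Now \eqref{eq:diss2} follows from $\gamma\le K$ and \eqref{eq:small}.

\section{Proof of Proposition~\ref{prop:inv}}

On $\mathcal X_\varepsilon\times\{\mathbf0\}$ we have $\tV\le V_0$ and $\eta V_0\le\varepsilon\le1$. Hence $B_j\le0$, and $W\le f_{\max}+M(r-\varepsilon)+1\le f_{\min}+Mr-1$ by \eqref{eq:M}. This proves the inclusion.

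On $\cD$ we have $V\le4V_0$, $-\bl^\top\bg\le V/\gamma$ and $\|\bG^\top\bl\|\le\|\bv\|+C_f+MC_H$. Lemma~\ref{lem:reg}(a) and the bounds on $W$ and $B_j$ then give
\begin{equation}\label{eq:interior}
\ell\le\Lambda-1,\qquad\|\bh\|\le r-1/M,\qquad g_j\le-V/b\qquad\text{on }\cD .
\end{equation}
Moreover, at a point of $\cK$ with $\tV\ge2V_0$, Lemma~\ref{lem:diss} gives $\Gamma\ge V/4$, and so
\begin{equation}\label{eq:large}
KV-\tfrac b2\Gamma\le0 .
\end{equation}

Let $\bxi(0)\in\cD$ with $V>0$, and let $[0,T)$ be the maximal interval of existence in $\{V>0\}$. The form of \eqref{eq:flow} preserves $\|\z\|\le M$ and $\bl\ge\mathbf0$. Suppose the solution lies in $\cD$ up to a time $t_1<T$. By \eqref{eq:interior} and continuity, it lies in $\cK$ on a slightly longer interval. There \eqref{eq:diss2} preserves the bounds on $B_j$ and $W$, while \eqref{eq:diss} and \eqref{eq:large} preserve the bound on $\tV$. Since $\cD$ is closed, the solution stays in $\cD$ on $[0,T)$.

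The rate bounds follow from \eqref{eq:flow}, and $\bv$ is bounded on $\cD$. If $T<\infty$, the solution therefore has a limit in $\cD$. Maximality forces $V=0$ at this limit, where the solution rests. The safety bound is part of \eqref{eq:interior}.

\section{Proof of Lemma~\ref{lem:kkt}}

Every KKT triple has $V=0$. Conversely, let $V=0$ at a point of $\cK$. Then $\bv=\mathbf0$, $\bl^\top\bg=0$ and $\z^\top\bh=M\|\bh\|$. If $\bh\ne\mathbf0$, then $\z=M\bh/\|\bh\|$, and Assumption~\ref{as:2} gives the contradiction
$0=\nabla_\x\Lag^\top\bd\le C_f-M\sigma_h<0$.
So the point is a KKT triple.

For $\bxi\in\cK$ and $\bar\x\in\cF\cap\Omega$, we have $P(\x)=\Lag(\x,\w)+U$ and $\Lag(\bar\x,\w)\le f(\bar\x)$. Taylor's formula gives
\begin{equation}\label{eq:upper}
P(\x)-f(\bar\x)\le U+\|\bv\|\|\x-\bar\x\|+\tfrac L2\|\x-\bar\x\|^2 .
\end{equation}
Take $\bar\x$ nearest to $\x$ and put $e:=\|\bh(\x)\|/\sigma_h$. Lemma~\ref{lem:reg}(b) and \eqref{eq:M} give
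\begin{equation}\label{eq:lower}
\|\x-\bar\x\|\le e,\qquad P(\x)-f(\bar\x)\ge2e .
\end{equation}
Where $\|\bv\|+Le/2\le1$, these bounds imply $e\le U\le V/\gamma$. On the compact subset of $\cK$ where $\|\bv\|+Le/2\ge1$, the function $V$ has no zero, so $\|\bh\|/V$ is bounded. Thus $\|\bh\|\le CV$ on $\cK$. Finally, $\|\bv\|^2\le2V$ and $-\bl^\top\bg\le V/\gamma$.

\section{Proof of Theorem~\ref{thm:local}}

Write $f^\star=f(\x^\star)$.

\medskip
\noindent\emph{Step 1: Growth of $P$.}
For $\x\in\Omega$ near $\x^\star$, \eqref{eq:lower} gives
$P(\x)\ge f^\star+\kappa\|\bar\x-\x^\star\|^2+2\|\x-\bar\x\|$. Hence, for some $\kappa'>0$ and all such $\x$,
\begin{equation}\label{eq:growth}
P(\x)-f^\star\ge\kappa'\|\x-\x^\star\|^2 .
\end{equation}

\noindent\emph{Step 2: An error bound.}
We claim that $\|\x-\x^\star\|^2\le CV$ for $\bxi\in\cK$ with $\x$ near $\x^\star$. A related estimate appears in \cite{Anitescu}. If the claim fails, there are $\bxi_k\in\cK$ with
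\[
0<t_k:=\|\x_k-\x^\star\|\to0,\qquad V(\bxi_k)=o(t_k^2),\qquad \bd_k:=(\x_k-\x^\star)/t_k\to\bd .
\]
For $j\notin\cA(\x^\star)$ we have $\lambda_{k,j}=o(t_k^2)$. Thus $\Lag(\x^\star,\w_k)=f^\star+o(t_k^2)$. We also have $\Lag(\x_k,\w_k)=P(\x_k)+o(t_k^2)$ and $\nabla_\x\Lag(\x_k,\w_k)=o(t_k)$. The last estimate shows that $\bq_k:=\nabla_\x\Lag(\x^\star,\w_k)=O(t_k)$.

The Hessian of $\Lag$ is uniformly continuous on $\Omega_1\times\mathcal W$. The trapezoidal rule along the segment from $\x^\star$ to $\x_k$ therefore gives
\begin{equation}\label{eq:trap}
P(\x_k)-f^\star=\tfrac12t_k\bq_k^\top\bd_k+o(t_k^2)=\tfrac12t_k\bq_k^\top\bd+o(t_k^2).
\end{equation}
Dividing by $t_k$ and passing to the limit yields $\nabla f(\x^\star)^\top\bd+M\|\bH(\x^\star)\bd\|=0$. Since $\x_k\in\Sg$, we have $\bG_{\cA(\x^\star)}(\x^\star)\bd\le\mathbf0$. Together with $\|\z_k\|\le M$ and $\bl_k\ge\mathbf0$, these facts give $\bq_k^\top\bd\le o(t_k^2)$. Then \eqref{eq:trap} contradicts \eqref{eq:growth}.

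\medskip
\noindent\emph{Step 3: Exponential decay.}
Combine Steps 1 and 2 with \eqref{eq:upper} for $\bar\x=\x^\star$. There are $c_1,c_2,\rho_0>0$ such that
\[
c_1V\le W-f^\star\le c_2V,\qquad\|\x-\x^\star\|^2\le c_2V
\]
for $\bxi\in\cK$ with $\|\x-\x^\star\|\le\rho_0$. While $\x(t)$ is in this ball, \eqref{eq:diss2} gives
$V(\bxi(t))\le(c_2/c_1)e^{-\beta t}V(\bxi(0))$ with $\beta=2/(3c_2)$.
If $\rho<\rho_0$ and $c_2^2\rho/c_1<\rho_0^2$, the solution cannot reach the boundary of the ball. This proves \eqref{eq:exp}.

\section{Proof of Theorem~\ref{thm:global}}

Safety follows from Proposition~\ref{prop:inv}.

(i) Integrate \eqref{eq:diss2} and use $f_{\min}\le W\le f_{\min}+Mr$ to obtain the integral bound. The function $V$ is Lipschitz on $\cK$ and $\dot\bxi$ is bounded, so $t\mapsto V(\bxi(t))$ is uniformly continuous. Being integrable, it tends to zero. The remaining claims follow from Lemma~\ref{lem:kkt} and compactness of $\cD$.

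(ii) We may assume $V>0$ at all times. Then $W$ decreases strictly to a limit $W_\infty$. Consider the analytic function
\[
\Psi(\x,\z,\boldsymbol\mu)=f(\x)+\z^\top\bh(\x)+\sum_j\mu_j^2g_j(\x),
\]
evaluated along the solution with $\mu_j=\sqrt{\lambda_j}$. By Lemma~\ref{lem:kkt},
\[
\|\nabla\Psi\|^2=\|\bv\|^2+\|\bh\|^2+4\sum_j\lambda_jg_j^2\le CV,\qquad 0\le W-\Psi=U+\eta\tV\le CV .
\]
Thus $\Psi=W_\infty$ on the compact limit set of $(\x,\z,\boldsymbol\mu)$.

The \L ojasiewicz inequality \cite{Loj} states that, near any point $\mathbf p$, an analytic function satisfies $|\Psi-\Psi(\mathbf p)|^\vartheta\le C\|\nabla\Psi\|$ for some $\vartheta\in[\frac12,1)$. Cover the limit set by finitely many such neighborhoods and take the largest exponent. For large $t$ this gives $(W-W_\infty)^\vartheta\le C\sqrt V$. By \eqref{eq:diss2},
\[
\tfrac d{dt}(W-W_\infty)^{1-\vartheta}\le-\sqrt V/C .
\]
Hence $\|\dot\x\|\le\sqrt{2V}$ is integrable, and the limit of $\x(t)$ is a KKT point by (i).

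(iii) By (i), the initial condition of Theorem~\ref{thm:local} is met at some time.

\section{Proof of Theorem~\ref{thm:euler}}

Points of $\cD$ with $V=0$ are fixed by \eqref{eq:euler}. Let $\bxi\in\cD$ with $V>0$, let $(\bv,\dot\w)$ be the right-hand side of \eqref{eq:flow} at $\bxi$, and put $\bxi_t=\bxi+t(\bv,\dot\w)$ for $0\le t\le\delta V$. Quantities without a subscript $t$ are evaluated at $\bxi$. All $O(t^2)$ terms below are uniform in $\bxi$.

The field is bounded and $t\le4\delta V_0$. For small $\delta$ we thus have $bt\le1$, $\gamma t\le1$, $4Kt\le1$ and $\x_t\in\Omega_1$. We also have $\w_t\in\mathcal W$, by $\dot\w/b\in\mathcal Q$ and \eqref{eq:interior}. Taylor's formula gives $\bc(\x_t)=\bc+t\bJ\bv+O(t^2)$, and hence
\[
\|\bh(\x_t)\|\le(1-\gamma t)\|\bh\|+t\|\bs_h\|+O(t^2).
\]
Moreover, $\bv(\x,\w_t)=\bv-t\bJ^\top\dot\w$ and $\|\bv(\x_t,\w_t)-\bv(\x,\w_t)\|\le Lt\|\bv\|$.

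It follows that the increments of $P$, $U$ and $\frac12\|\bv\|^2$ are at most $t$ times the right-hand sides in \eqref{eq:basic}, plus $O(t^2)$. Since $e^{-\theta\ell_t}=e^{-\theta\ell}(1-\theta t\dot\ell)+O(t^2)$, the calculation following \eqref{eq:basic} gives \eqref{eq:diss} and \eqref{eq:diss2} in the same incremental form. Reduce $\delta$ so that each error term is at most $\theta tV/4$. Then
\begin{gather*}
B_j(\bxi_t)\le(1-\gamma t)B_j-\tfrac\theta4tV,\qquad W(\bxi_t)\le W-\tfrac12tV,\\
\tV(\bxi_t)\le\tV+t\bigl(KV-\tfrac b2\Gamma\bigr).
\end{gather*}
If $\tV\ge2V_0$, then $\tV(\bxi_t)\le\tV$ by \eqref{eq:large}. Otherwise $\tV(\bxi_t)\le2V_0+4KtV_0\le3V_0$.

As long as $\x_t\in\Omega$, we have $\tV(\bxi_t)\ge0$. The first two bounds, or \eqref{eq:interior} when $t=0$, then give $\bg(\x_t)<\mathbf0$ and $\|\bh(\x_t)\|<r$. By continuity the segment cannot leave $\Omega$, so $\bxi_t\in\cD$ throughout. Summing $W(\bxi_{k+1})\le W(\bxi_k)-\frac\delta2V(\bxi_k)^2$ proves the bound on the series. Lemma~\ref{lem:kkt} gives the remaining claims.

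\section{Proof of Lemma~\ref{lem:ex}}

Since $\max_j\re(\bar\omega_jy^2)\ge|y|^2/2$, every safe point satisfies $|y|^2/4\le u\le1$. Thus $\Sg$ is compact, $\|\x\|^2\le5u$, and $f\ge(1-2a)u\ge\|\x\|^2/10$. The path $(ty,t^2u)$, $0\le t\le1$, joins each safe point to the origin within $\Sg$.

If $u<1$, then $(0,1)$ is an MFCQ direction. If $u=1$, every active constraint has derivative $-1$ along $(-y,-1)$.

The origin is a KKT point with $\bl=(\frac13,\frac13,\frac13,0)$. At any safe point, the derivatives of the active constraints along $(-y,-2u)$ are nonpositive, and that of $f$ is $-2f$. A KKT point must therefore have $f\le0$, so it is the origin.

\section{Proof of Theorem~\ref{thm:nogo}}

Along any solution, \eqref{eq:y} gives $y(t)=\Phi(t)y(0)$, where the real $2\times2$ transition matrix $\Phi$ depends only on the multiplier signal. Liouville's formula gives
\begin{equation}\label{eq:det}
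\det\Phi(t)=e^{2at},\qquad\text{and hence}\qquad\|\Phi(t)\|\ge e^{at}.
\end{equation}

(i) Choose $T$ with $e^{aT}>A$. Let $\Phi^0$ be the transition matrix of the solution from $(\mathbf0,\bchi_0)$, and choose a unit vector $y_1$ with $|\Phi^0(T)y_1|\ge e^{aT}$. Put $y_0=\epsilon y_1$ and let $\epsilon\downarrow0$. By continuous dependence, the solutions eventually exist on $[0,T]$ and their multiplier signals converge uniformly there. Hence $\Phi(T)\to\Phi^0(T)$, and $|y(T)|>A|y_0|$ for small $\epsilon$.

(ii) We use a transverse instability argument of the kind developed in \cite{ABS}. It rests on the following result \cite{Ruelle}. Let $S$ be a $C^2$ diffeomorphism of a compact manifold with an invariant probability measure. At almost every point $\mathbf p$, the tangent space splits as $E^u\oplus E^{cs}$, and each vector $\mathbf e\in E^{cs}$ satisfies $\limsup_{k\to\infty}k^{-1}\log\|DS^k(\mathbf p)\mathbf e\|\le0$. Moreover, there is a $C^1$ disc through $\mathbf p$, tangent to $E^u$, whose points $\mathbf p'$ satisfy $\dist(S^{-k}\mathbf p',S^{-k}\mathbf p)\to0$.

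Multiply the closed-loop field by a smooth compactly supported cutoff equal to one near $\mathcal Z$, and regard it as a field on a large torus. Let $S$ be its time-one map. The compact invariant set $\mathcal Z$ carries an invariant probability measure, so the result applies at some $\mathbf p\in\mathcal Z$.

Since $y=0$ along the orbit of $\mathbf p$, the derivative $DS^k(\mathbf p)$ acts on $y$-components by $\Phi(k)$. If every vector in $E^u$ had zero $y$-component, then $E^{cs}$ would project onto the $y$-plane. The norm $\|\Phi(k)\|$ would then grow subexponentially, contrary to \eqref{eq:det}. So the disc contains a point with $y\ne0$. Its backward orbit tends to $\mathcal Z$, and it keeps $y\ne0$ because $\{y=0\}$ is invariant. For large negative times the cutoff equals one along this orbit, so it solves the original closed loop.

(iii) For \eqref{eq:ex}, the Jacobian of the closed-loop field at any point $(\mathbf0,\bchi)$ is block triangular, because $\dot y$ vanishes identically on $\{y=0\}$. Its $y$-block has the eigenvalue $a+|\zeta|\ge a$. The Jacobian depends continuously on $(\x,\bchi)$ and on the derivatives of the data up to order two. Since $\mathcal C$ is compact, there is $\rho\in(0,1)$ such that, for every program in the statement, the Jacobian has an eigenvalue with positive real part at each point of $\{\|\x\|\le\rho\}\times\mathcal C$.

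The limit of a convergent solution is an equilibrium. At an equilibrium with such an eigenvalue, apply the center-stable manifold theorem \cite[Theorem~III.7]{Shub} to the time-one map. It gives a neighborhood such that all points whose forward orbits remain in it lie in a $C^1$ disc of positive codimension. Countably many of these neighborhoods cover the equilibria in question. A solution converging to one of them thus lies in one of countably many discs at some integer time $k$. Each time-$k$ map is a $C^1$ diffeomorphism from its open domain onto its image, so the preimages of the discs are null sets. Their countable union is null.

\begin{thebibliography}{99}
\small
\bibitem{AC24} A. Allibhoy and J. Cort\'es, Control-barrier-function-based design of gradient flows for constrained nonlinear programming, \emph{IEEE Trans. Automat. Control} 69 (2024), 3499--3514.
\bibitem{AC25} A. Allibhoy and J. Cort\'es, Anytime solvers for variational inequalities: the (recursive) safe monotone flows, \emph{Automatica} 177 (2025), 112287.
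\bibitem{Anitescu} M. Anitescu, Degenerate nonlinear programming with a quadratic growth condition, \emph{SIAM J. Optim.} 10 (2000), 1116--1135.
\bibitem{Arutyunov} A. V. Arutyunov, Perturbations of extremal problems with constraints and necessary optimality conditions, \emph{J. Soviet Math.} 54 (1991), 1342--1400.
\bibitem{ABS} P. Ashwin, J. Buescu and I. Stewart, From attractor to chaotic saddle: a tale of transverse instability, \emph{Nonlinearity} 9 (1996), 703--737.
\bibitem{Baccari} A. Baccari, On the classical necessary second-order optimality conditions, \emph{J. Optim. Theory Appl.} 123 (2004), 213--221.
\bibitem{SPPID} V. Centorrino, R. Hoteit, E. C. Balta and J. Lygeros, SPPID: Saddle-point PID for constrained optimization, arXiv:2609.31086, 2026.
\bibitem{Cerone} V. Cerone, S. M. Fosson, S. Pirrera and D. Regruto, A new framework for constrained optimization via feedback control of Lagrange multipliers, arXiv:2403.12738, 2024.
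\bibitem{FM} A. V. Fiacco and G. P. McCormick, \emph{Nonlinear Programming: Sequential Unconstrained Minimization Techniques}, Wiley, 1968.
\bibitem{FNQ} M. Forti, P. Nistri and M. Quincampoix, Generalized neural network for nonsmooth nonlinear programming problems, \emph{IEEE Trans. Circuits Syst. I} 51 (2004), 1741--1754.
\bibitem{Hoteit} R. Hoteit, V. Centorrino, E. C. Balta and J. Lygeros, Inequality-constrained optimization via sliding mode control, arXiv:2611.19683, 2026.
\bibitem{LDWW} B. Liu, K. Deng, Z. Wang and Z. Wen, A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates, arXiv:2608.19847, 2026.
\bibitem{LH} K. Liu and J. Hu, Fischer--Burmeister-based multiplier dynamics in inequality-constrained optimization, arXiv:2611.02991, 2026.
\bibitem{Loj} S. \L ojasiewicz, Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels, in \emph{Les \'Equations aux D\'eriv\'ees Partielles}, CNRS, 1963, 87--89.
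\bibitem{PT} E. R. Panier and A. L. Tits, On combining feasibility, descent and superlinear convergence in inequality constrained optimization, \emph{Math. Program.} 59 (1993), 261--276.
\bibitem{RL} J. Ramirez and S. Lacoste-Julien, Dual optimistic ascent (PI control) is the augmented Lagrangian method in disguise, arXiv:2509.22500, 2025.
\bibitem{Ren} Z. Ren, B. Liu, L. Wang, H. Su and G. Shi, Safe output-regulation flows for constrained optimization via control barrier functions, arXiv:2611.07436, 2026.
\bibitem{Ruelle} D. Ruelle, Ergodic theory of differentiable dynamical systems, \emph{Publ. Math. IH\'ES} 50 (1979), 27--58.
\bibitem{Shub} M. Shub, \emph{Global Stability of Dynamical Systems}, Springer, 1987.
\bibitem{SKA} A. Singletary, S. Kolathaya and A. D. Ames, Safety-critical kinematic control of robotic systems, \emph{IEEE Control Syst. Lett.} 6 (2022), 139--144.
\bibitem{SU} D. P. Stanford and J. M. Urbano, Some convergence properties of matrix sets, \emph{SIAM J. Matrix Anal. Appl.} 15 (1994), 1132--1140.
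\bibitem{WF} J. Wang and M. Fazlyab, Anytime-feasible first-order optimization via safe sequential QCQP, arXiv:2511.19675, 2025.
\bibitem{Wright} S. J. Wright, Superlinear convergence of a stabilized SQP method to a degenerate solution, \emph{Comput. Optim. Appl.} 11 (1998), 253--275.
\bibitem{ZL} L. Zhu and J. Li, Nonconvex composite functional constraints via first-order augmented Lagrangian methods under local regularity, arXiv:2607.08954, 2026.
\end{thebibliography}

\end{document}
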